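# A dichotomy for bicriteria minimization of exposure imbalance in directed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform wants to seed several campaigns so that few users hear some of them but not all. Known algorithms approximate the number of *balanced* users, which says little when most users are balanced. The number of *imbalanced* users has no multiplicative approximation within the seed budget, unless P = NP.

We determine when extra seeds remove this obstacle, for campaigns that spread independently of each other under a triggering model on a directed network. Let OPT be the least expected imbalance attainable with $k$ seeds among $n$ users. Our algorithms handle any number $\mu$ of campaigns. They have an additive error $\delta n$ and run in time polynomial in $n$, $\mu$ and $1/\delta$.

For independent cascades there is a sharp threshold. If the probabilities entering each user sum to at most $1$, then $8k$ seeds give imbalance at most $27\,\mathrm{OPT}+\delta n$. If they may sum to any constant above $1$, then even $n^{1-\varepsilon}k$ seeds do not give a factor $2^{\log^{1-\varepsilon}n}$, unless NP ⊆ BPP. For linear thresholds, $O(k\log\frac1\delta\log\frac\mu\delta)$ seeds give $10\,\mathrm{OPT}+\delta n$ on every network. More generally, we classify every finite set of local triggering rules that includes the two trivial ones: it admits either a polylogarithmic bicriteria approximation or the hardness above.

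## 1 Introduction

Users of social media often hear only one side of a debate. Garimella, Gionis, Parotsidis and Tatti [1] proposed to counter this by viral seeding: given two opposing campaigns, recruit $k$ further seeds so that as many users as possible hear both campaigns or neither. They gave a $(1-1/e)/2$-approximation, and asked for better guarantees and for an extension to more campaigns.

The quantity that measures the filter bubble is the complementary one, the number of users who hear only one side. It is also what the experiments of [1] report. There the proposed algorithms leave fewer than 3% of the users imbalanced, while the guarantee would allow 68%. A guarantee for the imbalance itself faces a barrier, also shown in [1]: it is NP-hard to decide whether $k$ seeds can make it zero.

In this paper we ask when a larger budget overcomes this barrier. We work in the *heterogeneous* setting of [1], where the campaigns have their own parameters and independent randomness. In this setting more seeds need not help. A seed that repairs one user can unbalance many others, even if it carries both campaigns.

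The answer depends on one local parameter. In a triggering model, each user listens to a random set $T$ of in-neighbors. We define the user's *redundancy* as
$$\Pr(|T|\ge 2)\,/\,\Pr(T=\emptyset).$$

**Example:** A user hears one neighbor with probability $0.99$ and, independently, another with probability $0.01$. The redundancy is $1$, and networks of such users admit a constant bicriteria approximation. Raise $0.99$ to $1$. The redundancy becomes infinite, and no polylogarithmic bicriteria approximation exists unless NP ⊆ BPP.

Our algorithms have the following guarantees, for any number $\mu\ge2$ of independent campaigns. In each row the imbalance is at most $c\cdot\mathrm{OPT}+\delta n$. The *load* of a user is the sum of its incoming probabilities in one campaign.

| Model, on a directed network | Seeds | Factor $c$ |
|---|---|---|
| Independent cascade, load at most 1 | $8k$ | $27$ |
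| Independent cascade, redundancy at most $\Lambda$ | $8k$ | $18+9\Lambda$ |
| Linear threshold | $O(k\log\frac1\delta\log\frac\mu\delta)$ | $10$ |
| Triggering, redundancy at most $\Lambda$, acyclic | $O(k\log\frac1\delta\log\frac\mu\delta)$ | $10(1+\Lambda)$ |
| Triggering, redundancy at most $\Lambda$ | $O(k\log\frac1\delta\log\frac\mu\delta)$ | $O(\Lambda+\log^2n)$ |

Assuming NP ⊄ BPP, we complement them as follows.

- Any single rule of infinite redundancy, together with users who copy one neighbor or listen to nobody, excludes a factor $2^{\log^{1-\varepsilon}n}$ even with $n^{1-\varepsilon}k$ seeds.
- For independent cascades this holds at every load bound above $1$, even for two campaigns with identical edge probabilities.
- For linear thresholds, the increase in the budget cannot be a constant independent of $\delta$.

The main idea is structural. Under bounded redundancy, a user who hears a campaign reliably must usually hear it along a single unbranching path. This lets a linear program choose a region for each campaign to saturate, and lets the rounding place all seeds inside that region.

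## 2 Related Work

**Balancing exposure.** The closest work is [1] and its extension to more campaigns by Becker, Corò, D'Angelo and Gilbert [2]. Both maximize the number of balanced users. For three or more heterogeneous campaigns, [2] rules out a ratio $n^{-o(1)}$ under Gap-ETH. Our factors for minimization, in contrast, do not depend on the number of campaigns. Diversity of exposure [3] and co-exposure [4] are related maximization objectives. We know of no published approximation guarantee for minimizing imbalance in the heterogeneous setting.

**Covering with unwanted elements.** Reaching some users while avoiding others is related to red-blue set cover [5, 6] and to its positive-negative variant [7]. Our main hardness result builds on this connection, and on reliability amplification in the style of Moore and Shannon [8]. Abebe, Adamic and Kleinberg [9] study overexposure for one deterministic cascade.

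**Information diffusion.** The diffusion models are those of Kempe, Kleinberg and Tardos [10]. Sampling reverse-reachable sets is due to Borgs et al. [11]. Threshold rounding is standard for bicriteria cut problems; see, for example, [12]. Lemma 6 resembles the gluing inequality that Kozma and Nitzan [13] formulated for undirected percolation. We prove the directed forms that we need directly, using loop erasure [14] to handle cycles.

## 3 Problem Definition

**Preliminaries:** There is a set $V$ of $n\ge2$ vertices, and there are $\mu\ge2$ campaigns. For each campaign $i$, each vertex $v$ draws a *triggering set* $T_i(v)\subseteq V\setminus\{v\}$ from among its in-neighbors. All these sets are independent, and we assume that they can be sampled efficiently.

Let $R_i(v)$ be the smallest set that contains $v$ and contains $T_i(u)$ whenever it contains $u$. Campaign $i$ *reaches* $v$ from a seed set $A$ if $R_i(v)\cap A\neq\emptyset$. An instance is *acyclic* if the graph of each campaign is acyclic.

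**Cascade models:** A *rule* is the distribution of a triggering set, viewed as a distribution on subsets of a list of in-neighbors. The two trivial rules are the *source*, with $T=\emptyset$, and the *copier*, where $T$ is a fixed singleton.

The *redundancy* of a rule is the least $\Lambda\ge0$ with
$$\Pr(|T|\ge2)\le\Lambda\Pr(T=\emptyset).$$
It is infinite if there is no such $\Lambda$. An instance has redundancy at most $\Lambda$ if all its rules do.

The linear-threshold model is the case $|T|\le1$ [10], so its redundancy is $0$. In the independent-cascade model, each $u$ belongs to $T_i(v)$ independently with probability $p_i(u,v)$. The *load* is $\sum_up_i(u,v)=\mathrm E|T_i(v)|$. Load at most $1$ implies redundancy at most $1$, since
$$\Pr(|T|\ge2)-\Pr(T=\emptyset)\le \mathrm E|T|-1 .$$
This covers the weighted-cascade model of [10].

**Problem definition:** We are given initial seed sets $I_1,\dots,I_\mu$. A solution is a tuple $S=(S_1,\dots,S_\mu)$ of vertex sets, of size $|S|=\sum_i|S_i|$. Campaign $i$ spreads from $I_i\cup S_i$. A vertex is *imbalanced* if some campaigns reach it but not all. Let $D(S)$ be the expected number of imbalanced vertices.

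**Problem 3.1 (Min-Imbalance).** Given a budget $k\ge1$, find $S$ with $|S|\le k$ minimizing $D(S)$.

We write OPT for this minimum, always taken with budget $k$. For two campaigns, $D=n-\Phi_H$ in the notation of [1].

**Computational complexity:** We first show that infinite redundancy is an obstacle that extra seeds do not remove.

In red-blue set cover we are given sets of red and blue elements, and must cover all blue elements while covering the fewest red ones. Let $N$ be the largest of the numbers of sets, red elements and blue elements. For every fixed $\varepsilon>0$, approximating this problem within $2^{\log^{1-\varepsilon}N}$ is NP-hard [5, 15].

**Proposition 1.** *Fix $\varepsilon\in(0,1)$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm finds, with probability at least $2/3$, a solution with*
$$|S|\le n^{1-\varepsilon}k,\qquad D(S)\le 2^{\log^{1-\varepsilon}n}\,\mathrm{OPT}+n^{1-\varepsilon}.$$
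*This holds for two campaigns on acyclic instances of either of the following kinds.*

*(a) Every vertex is a source, is a copier, or uses one fixed rule of infinite redundancy.*

*(b) The model is the independent cascade with $p_1=p_2$, in-degree at most $2$ and load at most $1+\eta$, for any fixed $\eta>0$.*

*Proof.* In case (b) we may assume that $\eta\le1$ is rational. We then use the rule with two edges of probabilities $1$ and $\eta$, whose redundancy is infinite. In both cases $T$ is never empty. After renumbering, $T$ contains the first in-neighbor together with some other one with a probability $\rho>0$.

*An OR-gadget.* A *gate* on vertices $a,b$ is a vertex using this rule, whose first in-neighbor is $a$ and whose other in-neighbors are new copiers of $b$. A level-$0$ circuit on $a,b$ is a gate. A level-$(j+1)$ circuit is a gate on the outputs of two separate level-$j$ circuits on $a,b$.

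Fix which of $a,b$ are reached, at least one of them being so. Let $q_j$ be the probability that a level-$j$ output is not reached. Then $q_0\le1-\rho$, and inductively
$$q_{j+1}\le(1-\rho)q_j+\rho q_j^2\le(1-\rho^2)q_j .$$
Chaining circuits of level $O(\log N)$ gives an *OR-gadget* on up to $N$ inputs, with at most $s=N^{O(1)}$ further vertices. (For a single input, use a copier.) If some input is reached, the output is reached with probability at least $1-1/(2N^2)$. Seeds inside the gadget only increase this probability.

*The instance.* Take a red-blue instance with $N\ge2$. We may assume that every element lies in some set and that the optimum is $r\ge1$. Put $M=N^c$, for a constant $c$ chosen below, and $W=3NMs$. Create the following vertices.

- One source for each set.
- For each blue element, $M$ OR-gadgets on the sets containing it. Each output is copied by $6N^2s$ *blue followers*.
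- For each red element, one OR-gadget on the sets containing it. Its output has $W$ *red followers*.

In case (a), a red follower copies its gadget's output in campaign 1 and is a source in campaign 2. In case (b), it has an edge of probability $1/2$ from that output in both campaigns. All other rules are the same for the two campaigns.

Let $I_1=\emptyset$, let $I_2$ be the set of blue followers, and let $k=N$. There are at most $W$ non-followers and at most $2N^2W$ blue followers, so $n\le9N^3sM$. Choose $c$ large enough that $n^{1-\varepsilon}k\le M/2$.

*From a cover to seeds.* Seed campaign 1 at the sets of an optimal cover. The non-followers contribute at most $W$ to the imbalance, the blue followers at most $W$, and the red followers at most $rW$. Hence $\mathrm{OPT}\le3rW$.

*From seeds to a cover.* Let $|S|\le M/2$, and let $J$ be the family of sets whose sources lie in $S_1$.

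Suppose that $J$ misses a blue element. At least $M/2$ of its gadgets have no seed of $S_1$ inside them or among their followers. All these followers are imbalanced, so $D(S)\ge NW$. In this case we return all sets, which cover at most $N\le D(S)/W$ red elements.

Otherwise we return $J$. For each red element covered by $J$, campaign 1 reaches the output of its gadget with probability at least $1/2$. At least $W/2$ of its followers are not seeds. Given that the output is reached, each of them is imbalanced with probability at least $1/2$. So $J$ covers at most $8D(S)/W$ red elements.

An algorithm as in the statement therefore gives a cover with at most $32\cdot2^{\log^{1-\varepsilon}n}\,r$ red elements. Since $n=N^{O(1)}$, this is at most $2^{\log^{1-\varepsilon/2}N}r$ for large $N$. ∎

Even at redundancy $0$, a constant increase of the budget is not always enough. We use the following consequence of a theorem of Guruswami and Lee [16, Theorem 4]. Fix $\ell\ge3$ and $\eta\in(0,1)$. Unless NP ⊆ BPP, one cannot efficiently distinguish between these two kinds of digraphs on $m$ vertices:

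- some set of at most $(\frac1{\ell-1}+\eta)m$ vertices meets every cycle of length at most $\ell$;
- every set of fewer than $(1-\eta)m$ vertices misses some cycle of length $\ell$.

**Proposition 2.** *Fix integers $\beta,c\ge1$. Unless NP ⊆ BPP, no algorithm for two linear-threshold campaigns, running in time polynomial in the input size and $1/\delta$, guarantees $|S|\le\beta k$ and $D(S)\le n^c\,\mathrm{OPT}+\delta n$.*

*Proof.* Choose $\ell,\eta$ with $\beta(\frac1{\ell-1}+\eta)<1-\eta$. Given a digraph, put $k=\lfloor(\frac1{\ell-1}+\eta)m\rfloor$ and $q=m^{-(\ell+c+3)}$. Add a source $z$, and set $I_1=\{z\}$ and $I_2=V$. For every arc $(v,u)$, let $T_1(v)=\{u\}$ with probability $q$. With the remaining probability let $T_1(v)=\{z\}$.

In the first case, seed campaign 1 at the promised set. A vertex is then missed only if following its triggering sets gives $\ell+1$ distinct vertices, none of which chooses $z$. So $\mathrm{OPT}\le m(mq)^{\ell+1}=q^\ell m^{-c-1}$.

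With $\delta=q^\ell/(4n)$ and $m$ large, the algorithm returns $S$ with $D(S)<q^\ell$. A cycle of length $\ell$ that avoids $S_1$ would contribute at least $q^\ell$. So $S_1$ meets all such cycles and has fewer than $(1-\eta)m$ vertices. This can be checked in polynomial time, and it is impossible in the second case. ∎

## 4 Rounding algorithms yielding approximation guarantees

From now on the redundancy is at most $\Lambda<\infty$. We give two algorithms that round essentially the same linear program. The first applies to all triggering models. The second applies to independent cascades and uses fewer seeds. Neither needs to know $\Lambda$.

**Trails:** Fix one campaign and drop its index. For each vertex $u$, declare some of its in-neighbors to be its *relays*. We say that $u$ *halts* unless $T(u)$ consists of exactly one vertex, and that vertex is a relay.

The *trail* $Q(v)$ is the simple path that starts at $v$ and repeatedly moves from $u$ to the relay in $T(u)$. It ends when $u$ halts, or when the next vertex would be a repetition. Thus $Q(v)\subseteq R(v)$. We use two choices of relays.

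- *Full trails:* every in-neighbor is a relay.
- *Parent trails*, for independent cascades: the only relay of $u$ is an in-neighbor $\mathrm{par}(u)$ of largest edge probability, if $u$ has any in-neighbor.

**Lemma 3.** *We have $\Pr(u\text{ halts})\le\kappa\Pr(T(u)=\emptyset)$, where $\kappa=1+\Lambda$ for full trails and $\kappa=2+3\Lambda/2$ for parent trails.*

*Proof.* For full trails this follows from the definition of redundancy. Consider parent trails. If $\Pr(T(u)=\emptyset)=0$, then one edge has probability $1$. Finite redundancy forces all the others to have probability $0$, so $u$ never halts.

Otherwise let $o_e=p(e)/(1-p(e))$ for each incoming edge $e$. Let $o_*$ be the value for the parent edge, and let $s$ be the sum of the other values. Since $o_e\le o_*$,
$$\Lambda\ge\frac{\Pr(|T|=2)}{\Pr(T=\emptyset)}=o_*s+\frac12\Big(s^2-\sum_{e\ne *}o_e^2\Big)\ge\frac{s^2}2 .$$
Therefore $\Pr(u\text{ halts})/\Pr(T=\emptyset)\le1+s+\Lambda\le1+\sqrt{2\Lambda}+\Lambda\le2+3\Lambda/2$. ∎

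Put $w(u,u')=\Pr(T(u)=\{u'\})$ if $u'$ is a relay of $u$, and $w(u,u')=0$ otherwise. The weight of a walk is the product of the weights of its steps. For $X\subseteq V$, an *$X$-path* is a simple path, possibly a single vertex, whose last vertex is its only vertex in $X$.

Fix a seed set $A$ and $t\in(0,1)$. Define
$$f(v)=\Pr(R(v)\cap A\ne\emptyset),\qquad h(v)=\Pr(Q(v)\cap A\neq\emptyset),\qquad U=\{u:h(u)\ge t\}.$$
Then $h(v)$ is the total weight of the $A$-paths from $v$, and $A\subseteq U$. We call $U$ the *core* of $A$. A trail is *safe* if it meets $A$ and stays in $U$ until it first does so.

**Decomposing the objective:** We show that a vertex that is usually reached has a safe trail, and that a vertex that is rarely reached is rarely exposed to the core.

**Lemma 4.** $\Pr(Q(v)\text{ is not safe})\le\frac{\kappa}{1-t}\,(1-f(v))$.

*Proof.* Reveal the trail until it ends or first arrives in $A\cup(V\setminus U)$. An unsafe trail has by then either ended without meeting $A$, or arrived at some $u\notin U$. In the second case, its conditional probability of going on to meet $A$ is the weight of the $A$-paths from $u$ that avoid the earlier vertices. This is at most $h(u)<t$. Hence
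$$1-h(v)\ge(1-t)\Pr(Q(v)\text{ is not safe}).$$

Now consider a trail that misses $A$. If it ends by a repetition, or at a vertex with an empty triggering set, then $R(v)=Q(v)$ and $v$ is not reached. Given any particular trail that ends by halting, the last triggering set is empty with probability at least $1/\kappa$. Hence $1-f(v)\ge(1-h(v))/\kappa$. ∎

The other direction is harder. A path from $v$ to the core may intersect the path from the core to $A$, so their probabilities do not multiply. We first treat a single trail.

**Lemma 5.** *Let $w$ be nonnegative weights on a finite set, with $\sum_{u'}w(u,u')\le1$ for all $u$. Let $h(v)$ be the weight of the $A$-paths from $v$. For $\tau\in(0,1]$ put $X=\{u:h(u)\ge\tau\}$, and let $g(v)$ be the weight of the $X$-paths from $v$. Then*
$$g(v)\le\frac2\tau\ln\Big(\frac2\tau\Big)\,h(v).$$

*Proof.* Note that $A\subseteq X$. Let $\gamma=(z_0,\dots,z_\ell)$ be an $A$-path from $v$. For $j<\ell$, a *detour* at $z_j$ is a nontrivial closed walk $\lambda$ from $z_j$ with two properties:

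1. $\lambda$ visits $z_j$ only at its two ends, and avoids $A\cup\{z_{j+1},\dots,z_\ell\}$;
2. the walk $z_0,\dots,z_j$ followed by $\lambda$ has an $X$-path as an initial segment.

Let $m_j(\gamma)\le1$ be the total weight of the detours at $z_j$, and let $m(\gamma)=\sum_jm_j(\gamma)$. We claim that
$$\tau\,g(v)\le\sum_\gamma w(\gamma)\,(1+m(\gamma)),\qquad\qquad\sum_\gamma w(\gamma)\,e^{m(\gamma)}\le g(v).\tag{1}$$

*First inequality.* Consider all pairs $(\alpha,\beta)$, where $\alpha$ is an $X$-path from $v$ to some $u$, and $\beta$ is an $A$-path from $u$. Their total weight is at least $\tau g(v)$. Let $z$ be the last vertex of $\beta$ that lies on $\alpha$. Following $\alpha$ up to $z$, and then $\beta$, gives an $A$-path $\gamma$.

If $z=u$, then $\gamma=\alpha\beta$. Here $\gamma$ determines the pair, since $u$ is its first vertex in $X$.

If $z\ne u$, then $z\notin X$, so $z$ is not the last vertex of $\beta$. Let $\lambda$ follow $\alpha$ from $z$ to $u$, and then $\beta$ from $u$ to $z$. It avoids $A$ and visits $z$ only at its ends. It avoids the part of $\gamma$ after $z$, by the choice of $z$ and because $\beta$ is simple. Property 2 is witnessed by $\alpha$. So $\lambda$ is a detour, and $w(\alpha)w(\beta)=w(\gamma)w(\lambda)$. The triple $(\gamma,z,\lambda)$ determines the pair, since $u$ is the first vertex of $\lambda$ in $X$. Summing over pairs proves the inequality.

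*Second inequality.* Insert at each $z_j$ an arbitrary finite sequence of detours. The walks obtained from $\gamma$ have total weight
$$w(\gamma)\prod_j\sum_{r\ge0}m_j(\gamma)^r\ \ge\ w(\gamma)\,e^{m(\gamma)}.$$
No walk arises twice. Indeed, by property 1, $z_j$ is the vertex just before the first visit to $z_{j+1}$. So $\gamma$ can be read backwards from the end of the walk, and the detours at $z_j$ are then separated by the visits to $z_j$.

Every such walk meets $A$ only at its end. It also begins with an $X$-path: use property 2 for its first detour, or $A\subseteq X$ if it has none. From any vertex, the walks stopped on their first visit to $A$ have total weight at most $1$. So the walks constructed have total weight at most $g(v)$. This proves (1).

If $h(v)=0$, then (1) gives $g(v)=0$. Otherwise put $x=g(v)/h(v)$. Jensen's inequality and (1) give
$$\tau x\le1+\ln x\le\ln(2/\tau)+\tau x/2,$$
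which is the lemma. ∎

**Lemma 6.** *We have $\Pr(R(v)\cap U\ne\emptyset)\le\Gamma f(v)$, where*

*(a) $\Gamma=1/t$ for parent trails, and for full trails on acyclic instances;*

*(b) $\Gamma=3$ for full trails, if $\Lambda=0$ and $t=3/4$;*

*(c) $\Gamma=2\ln^2(8n)$ for full trails on any instance, if $t=3/4$.*

*Proof.* (a) With parent trails, each $u\in U$ has a unique $A$-path of positive weight. Each suffix of this path has weight at least $h(u)$, so the path lies in $U$. Explore $R(v)$, revealing triggering sets only outside $U$. If $R(v)$ meets $U$, we discover some $u\in U$. Its $A$-path is unrevealed, so it is present with conditional probability at least $t$.

On an acyclic instance, order the vertices so that in-neighbors come first. Explore $R(v)$ by always processing the discovered, unprocessed vertex that is last in this order. Stop when that vertex $u$ lies in $U$. All revealed triggering sets belong to vertices after $u$. So $Q(u)$ meets $A$ with conditional probability $h(u)\ge t$.

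(b) Here $R(v)=Q(v)$ and $f=h$. Apply Lemma 5 with $\tau=3/4$, and note that $\frac83\ln\frac83<3$.

(c) For $W\subseteq V\setminus A$ and $u\notin W$, let $h_W(u)$ be the weight of the $A$-paths from $u$ that avoid $W$. Splitting the other $A$-paths at their first vertex in $W$ gives
$$h(u)\le h_W(u)+\max_{z\in W}h(z),\tag{2}$$
where the maximum over the empty set is $0$.

Explore $R(v)$ in rounds. A vertex is discovered if it is $v$ or belongs to a revealed triggering set. Let $W$ be the set of vertices visited before round $j$. The round picks a discovered vertex $v_j\notin W$ and follows its trail until the trail ends or would enter $W$. The whole exploration stops when it visits $A$, or when all discovered vertices have been visited. There are at most $n$ rounds.

Given the past, round $j$ visits $A$ with probability $s_j=h_W(v_j)$. Hence $f(v)=\mathrm E\sum_js_j$.

Let $\Delta_j$ be the increase, during round $j$, of the maximum of $h$ over the visited vertices. If $\Delta_j\ge\tau>0$, then by (2) the round visits a vertex $u$ with $h_W(u)\ge\tau$. Lemma 5, applied on $V\setminus W$, bounds the conditional probability of this by $\frac2\tau\ln(\frac2\tau)\,s_j$. Integrating over $\tau\in[\frac1{4n},1]$ gives
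$$\mathrm E\big[(\Delta_j-\tfrac1{4n})_+\ \big|\ \text{past}\big]\le\ln^2(8n)\,s_j .$$
If $R(v)$ meets $U$, then the exploration visits $U$, so $\sum_j\Delta_j\ge3/4$. In that case $\sum_j(\Delta_j-\frac1{4n})_+\ge1/2$. Markov's inequality completes the proof. ∎

We now combine the campaigns. Given a solution $S$, let $U_i$ be the core of $I_i\cup S_i$ in campaign $i$. Call $v$ *settled* if every $R_i(v)$ avoids $U_i$, or if every trail $Q_i(v)$ is safe. Put
$$C=\max\{\Gamma,\ \kappa/(1-t)\}.$$

**Lemma 7.** *The expected number of unsettled vertices is at most $\frac32C\,D(S)$.*

*Proof.* Fix $v$, and let $f_i$ be the probability that campaign $i$ reaches it. Let $P_1=\prod_if_i$ and $P_0=\prod_i(1-f_i)$. Then $v$ is imbalanced with probability $d=1-P_0-P_1$. By Cauchy–Schwarz,
$$\sqrt{P_1}+\sqrt{P_0}\le\sqrt{f_1f_2}+\sqrt{(1-f_1)(1-f_2)}\le1 .$$
Squaring gives $d\ge2\min\{P_0,P_1\}$. Hence $\min\{1-P_0,1-P_1\}\le\frac32d$.

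Next, if independent events have probabilities $q_i\le Cs_i$, with $s_i\in[0,1]$, then
$$1-\prod_i(1-q_i)\le C\Big(1-\prod_i(1-s_i)\Big).$$
To see this, keep each event that occurs independently with probability $1/C$. If some event occurs, then one is kept with probability at least $1/C$.

Together with Lemma 6, this shows that some $R_i(v)$ meets $U_i$ with probability at most $C(1-P_0)$. Together with Lemma 4, it shows that some trail of $v$ is unsafe with probability at most $C(1-P_1)$. An unsettled vertex requires both events. ∎

**The relaxation:** Fix $\delta\in(0,1/2)$. A *sample* $\sigma$ consists of a uniformly random vertex $v$, together with $R_i^\sigma=R_i(v)$ and $Q_i^\sigma=Q_i(v)$ for all $i$, computed from fresh triggering sets. Draw $\lceil(\mu n+5)/\delta^2\rceil$ independent samples. Let $\hat D(S)$ be the fraction of them whose vertex is imbalanced under $S$.

The program has variables $x_{iu},y_{iu}\in[0,1]$, standing for membership in the seed set and in the core. It also has variables $0\le b_\sigma\le a_\sigma\le1$. Write $x_i(X)=\sum_{u\in X}x_{iu}$. We minimize the average of $a_\sigma-b_\sigma$ subject to the following constraints.

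- **(L1)** $x_{iu}=y_{iu}=1$ for $u\in I_i$, and $\sum_ix_i(V\setminus I_i)\le k$.
- **(L2)** $a_\sigma\ge y_{iu}$ for all $i$ and all $u\in R_i^\sigma$.
- **(L3)** For each trail $Q_i^\sigma=(u_0,\dots,u_\ell)$, we have $b_\sigma\le x_i(Q_i^\sigma)$, and $b_\sigma\le x_i(\{u_0,\dots,u_{j-1}\})+y_{iu_j}$ for $0\le j\le\ell$.
- **(L4)** For parent trails only: $y_{iu}\le x_{iu}+y_{i,\mathrm{par}_i(u)}$ whenever $u$ has a parent.

Constraint (L3) says that a trail must collect seeds before it leaves the core. Let $Z$ be the optimal value.

**Lemma 8.** *With probability at least $0.99$, we have $Z\le\frac32C\,\mathrm{OPT}/n+\delta$, and $D(S)/n\le\hat D(S)+\delta$ for every $S$.*

*Proof.* Let $x$ and $y$ be the indicators of the sets $I_i\cup S_i^*$ and of their cores, for an optimal solution $S^*$. If every $R_i^\sigma$ avoids $U_i$, put $a_\sigma=b_\sigma=0$. If every $Q_i^\sigma$ is safe, put $a_\sigma=b_\sigma=1$. Otherwise put $a_\sigma=1$ and $b_\sigma=0$.

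Constraints (L1)–(L3) hold by definition. So does (L4), because with parent trails the parent of a non-seed core vertex lies in the core. The value of this solution is the fraction of unsettled samples. The claims now follow from Lemma 7, Hoeffding's inequality, and a union bound over $2^{\mu n}+1$ events. ∎

**Algorithm 1: seed densely near the boundary.** We cut the cores at one random level $\theta$, shared by all campaigns. Seeds are placed only above this level, with a density that grows as the level is approached.

> 1. Solve the program with full trails. Put $L=5\ln(\mu/\delta)$ and $B=kL\ln(1+1/\delta)$.
> 2. Draw $\theta$ uniformly from $[0,1)$.
> 3. For each $i$ and each $u\notin I_i$ with $y_{iu}>\theta$, put $u$ in $S_i$ independently with probability $\min\{1,\ Lx_{iu}/(y_{iu}-\theta+\delta)\}$.
> 4. Run steps 2–3 thirty times. Among the outcomes with $|S|\le8B$, return one minimizing $\hat D$. If there is none, return the empty solution.

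**Proposition 9.** *Let the redundancy be at most $\Lambda$. Algorithm 1 runs in time polynomial in $n$, $\mu$ and $1/\delta$. With probability at least $0.9$ it returns $S$ with*
$$|S|\le40k\ln(\mu/\delta)\ln(1+1/\delta),\qquad D(S)\le c\,\mathrm{OPT}+5\delta n .$$
*Here $c=10$ for linear thresholds, $c=10(1+\Lambda)$ for acyclic instances, and $c=\max\{10(1+\Lambda),\,5\ln^2(8n)\}$ in general.*

*Proof.* Consider one run of steps 2–3. Fix a sample, and write $a=a_\sigma$ and $b=b_\sigma$.

Suppose first that $\theta\ge a$. Every seed $u$ of campaign $i$, initial or new, has $y_{iu}>\theta$. By (L2), no campaign reaches the sample.

Suppose next that $\theta\le b-(a-b+\delta)/4$. Equivalently, $a-\theta+\delta\le5(b-\theta)$. For a campaign $i$, let $Q'$ be the longest initial segment of $Q_i^\sigma$ on which $y_{iu}>\theta$. Either $Q'$ is the whole trail, or the next vertex has $y_{iu}\le\theta$. In both cases (L3) gives $x_i(Q')\ge b-\theta$. By (L2),
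$$\sum_{u\in Q'}\frac{x_{iu}}{y_{iu}-\theta+\delta}\ \ge\ \frac{b-\theta}{a-\theta+\delta}\ \ge\ \frac15 .$$
If $Q'$ contains an initial seed, or a vertex selected with probability $1$, then campaign $i$ reaches the sample. Otherwise $Q'$ receives no seed with probability at most $e^{-L/5}=\delta/\mu$. So all campaigns reach the sample with probability at least $1-\delta$.

The remaining values of $\theta$ have measure at most $(a-b)+(a-b+\delta)/4$. Averaging over the samples gives $\mathrm E\hat D(S)\le\frac54(Z+\delta)$. Moreover,
$$\mathrm E|S|\le\sum_i\sum_{u\notin I_i}Lx_{iu}\int_0^{y_{iu}}\frac{d\theta}{y_{iu}-\theta+\delta}\le B .$$

By Markov's inequality, a run has both $\hat D(S)\le\frac53(Z+\delta)$ and $|S|\le8B$ with probability at least $1-\frac34-\frac18=\frac18$. Some run succeeds with probability above $0.98$. Lemma 8 then gives $D(S)\le\frac52C\,\mathrm{OPT}+5\delta n$.

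Finally take $t=3/4$, so that $C=\max\{\Gamma,4(1+\Lambda)\}$, and apply Lemma 6. ∎

**Algorithm 2: seed the boundary and a net.** For independent cascades, all trails follow one fixed parent map. This removes the logarithmic factors.

Consider the graph on $V\setminus I_i$ with arcs $u\to\mathrm{par}_i(u)$. A *net* is a vertex set meeting every directed path of $x_i$-mass at least $1/2$ in this graph. We construct a net $N_i$ with $|N_i|\le4x_i(V\setminus I_i)$ in two steps.

First, ignore the connected components of mass below $1/2$. Each remaining component has at most one cycle. Move one vertex of each such cycle to $N_i$. This adds at most $2x_i(V\setminus I_i)$ vertices and leaves a forest.

Second, let $d(u)$ be the mass of the path from $u$ to its root in this forest, with both ends included. For a shift $\phi\in[0,1/2)$, add $u$ to $N_i$ if the interval $(d(u)-x_{iu},d(u)]$ meets $\phi+\frac12\mathbb Z$. The intervals along a path are consecutive, so every path of mass at least $1/2$ is met. A uniform shift selects $u$ with probability at most $2x_{iu}$. There are only polynomially many different outcomes, and we take the smallest.

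> 1. Solve the program with parent trails, and construct the nets $N_i$.
> 2. For $\theta\in[1/2,1)$, let $B_i(\theta)$ be the set of $u\notin I_i$ that have a parent and satisfy $y_{iu}>\theta\ge y_{i,\mathrm{par}_i(u)}$. Put $S_i(\theta)=B_i(\theta)\cup\{u\in N_i:y_{iu}>\theta\}$.
> 3. Among the polynomially many distinct solutions $S(\theta)$ of size at most $8k$, return one minimizing $\hat D$.

**Proposition 10.** *For independent cascades of redundancy at most $\Lambda$, Algorithm 2 runs in time polynomial in the input size and $1/\delta$. With probability at least $0.99$ it returns $S$ with*
$$|S|\le8k,\qquad D(S)\le(18+9\Lambda)\,\mathrm{OPT}+5\delta n .$$
*In particular, the factor is $27$ if every load is at most $1$.*

*Proof.* As before, no campaign reaches a sample with $a_\sigma\le\theta$.

Suppose that $b_\sigma>\theta$. We show that every trail $Q_i^\sigma$ contains a seed. We may assume that it avoids $I_i$. By (L3), its first vertex has $y_{iu}>\theta$. If some later vertex has $y_{iu}\le\theta$, then the vertex just before the first such one lies in $B_i(\theta)$. Otherwise the whole trail lies above $\theta$. Its mass is at least $b_\sigma>1/2$, so it contains a vertex of $N_i$, and that vertex is selected.

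So a sample can be imbalanced only if $b_\sigma\le\theta<a_\sigma$. For $\theta$ uniform in $[1/2,1)$ this gives $\mathrm E\hat D(S(\theta))\le2Z$. By (L4), $\mathrm E\sum_i|B_i(\theta)|\le2k$.

Each of these two quantities exceeds twice its bound with probability strictly below $1/2$. So some $\theta$ has both $\hat D(S(\theta))\le4Z$ and $\sum_i|B_i(\theta)|\le4k$. The nets add at most $4k$ seeds. Lemma 8 gives $D(S)\le6C\,\mathrm{OPT}+5\delta n$.

Take $t=1/(1+\kappa)$. Lemmas 3 and 6(a) then give $C=1+\kappa=3+3\Lambda/2$. ∎

Replacing $\delta$ by $\delta/5$ in Propositions 9 and 10 gives the table in the introduction. Propositions 1(b) and 10 give the threshold at load $1$. We can now state the classification.

**Theorem 11.** *Fix a finite set of rules that contains the source and the copier. Consider Min-Imbalance for independent campaigns that use only these rules.*

1. *Suppose that every rule that can select two or more in-neighbors can also select none. Then, in randomized polynomial time, one can find $O(k\log n\log(\mu n))$ seeds with imbalance at most $O(\log^2n)\,\mathrm{OPT}+1$. On acyclic instances the imbalance is at most $O(1)\,\mathrm{OPT}+1$.*
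2. *Otherwise, unless NP ⊆ BPP, for no fixed $\varepsilon\in(0,1)$ can one efficiently find at most $n^{1-\varepsilon}k$ seeds with imbalance at most $2^{\log^{1-\varepsilon}n}\,\mathrm{OPT}+n^{1-\varepsilon}$. This holds even for two campaigns on acyclic instances.*

*Proof.* In the first case the redundancy is bounded by a constant, and we apply Proposition 9 with $\delta=1/(5n)$. In the second case some rule has infinite redundancy, and we apply Proposition 1(a). ∎

## 5 Conclusion

For independent campaigns on directed networks, a local condition decides whether extra seeds make the imbalance approximable. Bounded redundancy gives bicriteria algorithms for any number of campaigns, and it holds for the linear-threshold and weighted-cascade models. A single rule of infinite redundancy can simulate reliable disjunctions, and then even a polynomially larger budget does not help.

Several questions remain. We do not know whether the factor $\log^2n$ is needed for general rules on networks with cycles, or whether the additive error can be removed. For two linear-threshold campaigns, the necessary increase in the budget is unbounded and at most $O(\log^2(1/\delta))$, and its true order is open. Finally, Lemma 7 uses the independence of the campaigns, so partially correlated campaigns need a different argument.
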